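# On the optimal timing of impulse control for a two-class population in a seasonal environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear population model with two classes. Its coefficients vary smoothly with the seasons, and each class contributes to the other at a positive rate. An intervention multiplies the classes by fixed, unequal positive factors. We study the least growth rate attainable by any schedule of interventions with a given mean period. This rate is given exactly by a variational formula that couples only consecutive dates, and it is strictly convex in the mean period. With $p$ interventions per $q$ years on average, it is attained by repeating the same $p$ dates every $q$ years. Unless a change of variables removes the seasons, it has corners at all integer and all large rational mean periods. When interventions carry a price, two regimes appear. Under a nondegeneracy condition, almost every price that leads to infrequent control admits an optimal schedule that repeats after a whole number of years. For a positive-measure set of prices that lead to frequent control, no such schedule is optimal. An example shows that the repetition property fails for three classes.

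## Keywords

Impulse differential equations, spectral radius, seasonality, convexity, Aubry–Mather theory, biological control

## 1 Introduction

This paper determines the structure of optimal impulse control for a cooperative linear population with two classes in a seasonal environment. All schedules with a given mean period compete, whether they are evenly spaced, come in bursts, or never repeat. The growth rate of a schedule comes from a long product of non-commuting matrices, in which every date interacts with every other. Our main result is that, at the optimum, this rate reduces to a sum of terms that each involve two consecutive dates.

Patel and De Leenheer [16] studied evenly spaced interventions in a constant environment, motivated by mass drug administration against helminths. They proved that the spectral radius $r(De^{\tau A})$ is convex in the period $\tau$ when $D$ is positive and diagonal and $A$ is diagonally symmetrizable. They deduced conditions for a unique threshold period, and asked about uneven schedules. In a seasonal environment there is no reason to expect even spacing to be best, and timing is known to matter in models of malaria [8], polio [5] and roundworm [7]. These studies compare timings within prescribed families of schedules. Impulsive optimal controls for a scalar periodic bistable equation are treated in [15]. We know of no earlier result that optimizes over all schedules for a structured seasonal population.

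The structure that we find is the one discovered by Aubry and Le Daeron [2] and Mather [11] for the Frenkel–Kontorova chain and twist maps. Our variational formula has the form of Percival's [17], and our minimal growth rate plays the part of Mather's minimal average action [12]. Related ordered optimizers and devil's staircases are known for the *maximal* growth of products of certain pairs of $2\times2$ matrices [4, 13].

The new ingredients are an exchange inequality for intervention dates (Lemma 2) and an identity between a spectral radius and a product of norms (Lemma 3). The identity comes from applying the symmetrization of [16] separately at each date. We have no global twist condition, so we prove the consequences directly, adapting known ideas:

- ordering minimizers by taking maxima and minima [3, 6], with a precedent in scheduling [9];
- Mather's criterion for corners [12];
- Aubry's complete staircase at strong pinning [1];
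- Lazutkin's invariant curves near a circle of fixed points [10].

Section 2 sets up the problem and Section 3 proves the main results. Section 4 treats eradication and the price of interventions. Section 5 contains two examples, and Section 6 lists open questions.

## 2 Setting

### 2.1 Model

Time is measured in years. We consider

$$
\dot x=A(t)x,\qquad x(t_k^+)=Dx(t_k^-),\tag{1}
$$

under the following assumptions.

- **(H1)** $A(t)$ is a $C^\infty$, $1$-periodic, real $2\times2$ matrix with $A_{12}(t)>0$ and $A_{21}(t)>0$.
- **(H2)** $D=\operatorname{diag}(d_1,d_2)$ with $0<d_1<d_2$.

A *schedule* is a nondecreasing sequence $\mathbf t=(t_k)_{k\in\mathbb Z}$ of dates. Interventions with equal dates are applied in the order of their indices. The schedule has *mean period* $\tau\in(0,\infty)$ if $t_k/k\to\tau$ as $k\to+\infty$. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A(t)x$, and let $\|\cdot\|$ be the Euclidean operator norm. The *growth rate* of $\mathbf t$, per intervention, is

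$$
\liminf_{n\to\infty}\frac1n\ln\|D\Phi(t_n,t_{n-1})\cdots D\Phi(t_1,t_0)\|.
$$

We write $\Lambda(\tau)$ for its infimum over all schedules of mean period $\tau$. A schedule that attains $\Lambda(\tau)$ is *optimal*.

For positive integers $p,q$, let $X_{p,q}$ be the convex set of schedules with $t_{k+p}=t_k+q$. A schedule is *periodic* if it lies in some $X_{p,q}$, that is, if it repeats after a whole number of years. Its growth rate is then $W_{p,q}(\mathbf t)/p$, where

$$
W_{p,q}(\mathbf t)=\ln r\big(D\Phi(t_p,t_{p-1})\cdots D\Phi(t_1,t_0)\big).
$$

We omit the subscripts when they are clear. The *translates* $(t_{k+i}+l)_k$, with $i,l\in\mathbb Z$, have the same value of $W$. By compactness, $W_{p,q}$ therefore attains a minimum $W^*_{p,q}$. We call the schedules that attain it *minimizers*.

### 2.2 Definitions and Preliminaries

Let $T(t)=\operatorname{diag}(\rho,1/\rho)$ with $\rho=(A_{12}/A_{21})^{1/4}$, so that $T^{-1}AT$ is symmetric. For $s\le t$, set

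$$
M(s,t)=D^{1/2}\,T(t)^{-1}\Phi(t,s)T(s)\,D^{1/2},\qquad h(s,t)=\ln\|M(s,t)\|.
$$

Then $h(s+1,t+1)=h(s,t)$. The factors $T$ telescope in products, so the growth rate of any schedule is at most

$$
\liminf_{n\to\infty}\frac1n\sum_{k=0}^{n-1}h(t_k,t_{k+1}).\tag{2}
$$

**Definition 1.** A *calendar* is a nondecreasing, right-continuous map $\psi:\mathbb R\to\mathbb R$ with $\psi(\theta+1)=\psi(\theta)+1$.

**Definition 2.** Let $x$ and $w$ be the positive Floquet solutions of the uncontrolled systems $\dot x=Ax$ and $\dot w=-A^Tw$. The *exposed share* is the $1$-periodic function $m=w_1x_1/w^Tx$.

Thus $m(t)$ is the fraction of the total reproductive value that belongs to the more strongly controlled class.

**Definition 3.** Put

$$
\gamma=\sqrt{A_{12}A_{21}},\qquad \alpha=\frac{A_{11}-A_{22}}2-\frac14\frac{d}{dt}\ln\frac{A_{12}}{A_{21}}.
$$

The system is *genuinely seasonal* if $\alpha/\gamma$ is not constant.

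**Normal form.** The substitution $x=T(t)y$ turns $A$ into

$$
\tfrac12(\operatorname{tr}A)I+\begin{pmatrix}\alpha&\gamma\\ \gamma&-\alpha\end{pmatrix}.
$$

Drop the scalar part and divide $D$ by $\sqrt{d_1d_2}$. This subtracts $\frac12\ln(d_1d_2)+\frac12\int_s^t\operatorname{tr}A$ from $h(s,t)$, and a common affine function of $\tau$ from all growth rates. Next use $b^{-1}\int_0^t\gamma$ as the new time, where $b=\int_0^1\gamma$. This change commutes with integer shifts, so it preserves mean periods, calendars and the sets $X_{p,q}$. We arrive at

$$
A(t)=\begin{pmatrix}a(t)&b\\ b&-a(t)\end{pmatrix},\qquad D=\begin{pmatrix}e^{-c}&0\\0&e^{c}\end{pmatrix},\qquad T=I,\tag{3}
$$

with $a=b\alpha/\gamma$ and $c=\frac12\ln(d_2/d_1)>0$. The exposed share is only reparametrized.

The theorems are stated in the original variables. **All lemmas and proofs in Sections 2 and 3 use (3).** In particular, all transition matrices have determinant one, and $\Phi(t,s)$ has positive entries for $s<t$.

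**Profiles.** For a periodic schedule, let $x$ be the positive Floquet solution of (1). Let $w$ be that of the adjoint system $\dot w=-Aw$, $w(t_k^-)=Dw(t_k^+)$. The periodic functions $z=\ln(x_1/x_2)$ and $\zeta=\ln(w_1/w_2)$ satisfy

$$
\dot z=2a-2b\sinh z,\qquad \dot\zeta=-2a+2b\sinh\zeta\tag{4}
$$

between interventions. Each intervention lowers $z$ by $2c$ and raises $\zeta$ by $2c$. Let $z_k$ and $\zeta_k$ be their values halfway through the $k$th jump.

Since $\sinh z/z\ge1$, variation of constants gives

$$
|z|,\ |\zeta|\le \frac{\max|a|}{b}+\frac{2cn}{1-e^{-2b}}\tag{5}
$$

when every unit interval contains at most $n$ interventions.

**Lemma 1.** *On $X_{p,q}$ we have $\partial W/\partial t_k=G(z_k,\zeta_k)$, where*

$$
G(z,\zeta)=2b\sinh c\;\frac{\sinh((z-\zeta)/2)}{\cosh((z+\zeta)/2)}.
$$

*Moreover, $\partial_zG>0$ and $\partial_\zeta G<0$.*

*Proof.* By the perturbation formula for a simple eigenvalue, the derivative is

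$$
\frac{w^T(DA(t_k)-A(t_k)D)x}{w^TDx}=2b\sinh c\,\frac{w_2x_1-w_1x_2}{w^TDx},
$$

with $x$ taken before the $k$th jump and $w$ after it. Substituting $x_1/x_2=e^{z_k+c}$ and $w_1/w_2=e^{\zeta_k+c}$ gives $G$. Finally,

$$
\partial_zG=\frac{b\sinh c\,\cosh\zeta}{\cosh^2((z+\zeta)/2)},\qquad G(z,\zeta)=-G(\zeta,z).\qquad\square
$$

**Comparing two schedules.** Let $\mathbf s$ and $\mathbf t$ be periodic, possibly with different mean periods. Put

$$
\nu(u)=\max\{k:s_k\le u\}-\max\{k:t_k\le u\},
$$

$$
Y=z^{\mathbf s}-z^{\mathbf t}+2c\nu,\qquad \tilde Y=\zeta^{\mathbf s}-\zeta^{\mathbf t}-2c\nu.
$$

The jumps cancel, so $Y$ and $\tilde Y$ are continuous. By (4),

$$
\dot Y=-g\,(Y-2c\nu),\qquad \dot{\tilde Y}=\tilde g\,(\tilde Y+2c\nu).
$$

Here $g$ and $\tilde g$ take values in $[2b,2b\cosh Z]$, where $Z$ bounds the four profiles. Hence, for $u<v$,

$$
\begin{aligned}
Y(v)&=e^{-\int_u^v g}\,Y(u)+2c\int_u^v\nu(\sigma)g(\sigma)e^{-\int_\sigma^v g}\,d\sigma,\\
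\tilde Y(u)&=e^{-\int_u^v\tilde g}\,\tilde Y(v)-2c\int_u^v\nu(\sigma)\tilde g(\sigma)e^{-\int_u^\sigma\tilde g}\,d\sigma.
\end{aligned}\tag{6}
$$

Both functions grow at most linearly. We may therefore take $u=-\infty$ in the first line, or $v=\infty$ in the second, and drop the boundary term. If $s_k=t_k$, then

$$
Y(t_k)=z_k^{\mathbf s}-z_k^{\mathbf t},\qquad \tilde Y(t_k)=\zeta_k^{\mathbf s}-\zeta_k^{\mathbf t}.
$$

**Singular vectors.** The matrix $M(s,t)$ is positive for $s<t$, and $M(s,s)=D$. Its largest singular value is therefore simple. Let $\xi(s,t)$ and $\eta(s,t)$ be the corresponding nonnegative right and left unit singular vectors. They are positive for $s<t$ and equal $(0,1)^T$ for $s=t$. Like $h$, they are smooth on a neighborhood of $\{s\le t\}$. Differentiating $\|M\|=\eta^TM\xi$ gives

$$
\partial_1h(s,t)=-Q_s(\xi(s,t)),\qquad \partial_2h(s,t)=Q_t(\eta(s,t)),\tag{7}
$$

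where $Q_t(v)=a(t)(v_1^2-v_2^2)+2b\cosh c\;v_1v_2$. In particular, $h$ has a bounded gradient.

## 3 Main Results

**Theorem 1.** *Assume (H1) and (H2). Then:*

1. *For every $\tau>0$,*
$$
\Lambda(\tau)=\min_\psi\int_0^1h\big(\psi(\theta),\psi(\theta+\tau)\big)\,d\theta,\tag{8}
$$
*where $\psi$ ranges over calendars. For some minimizing $\psi$, the schedule $(\psi(\theta+k\tau))_k$ is optimal for every $\theta$.*

2. *Let $\tau=q/p$ in lowest terms. Optimal periodic schedules of mean period $\tau$ exist. Each is strictly increasing, has the form $t_k=\psi(k\tau)$ for a calendar $\psi$, and satisfies*
$$
t_{k+p}=t_k+q,\qquad W_{p,q}(\mathbf t)=\sum_{k=0}^{p-1}h(t_k,t_{k+1}).
$$

3. *$\Lambda$ is strictly convex on $(0,\infty)$.*

For example, with an average of two interventions per year, no schedule improves on the best pair of dates used every year.

The proof uses three lemmas. We write $\wedge$ and $\vee$ for the termwise minimum and maximum.

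**Lemma 2 (exchange).** *For $\mathbf s,\mathbf t\in X_{p,q}$,*

$$
W(\mathbf s)+W(\mathbf t)-W(\mathbf s\wedge\mathbf t)-W(\mathbf s\vee\mathbf t)\ge0.
$$

*Put $\tau=q/p$, and suppose that $|s_i-i\tau|\le C$ and $|t_i-i\tau|\le C$ for all $i$. If $j<k$, $s_j>t_j$ and $s_k<t_k$, then the left side is at least*

$$
\varepsilon\,(s_j-t_j)(t_k-s_k),
$$

*where $\varepsilon>0$ depends only on $\tau$, $C$, $k-j$ and the system.*

*Proof.* Let $\delta_i=\max(t_i-s_i,0)$. For $\theta\in[0,1]$, put

$$
\mathbf u=\mathbf s\wedge\mathbf t+\theta\delta,\qquad \mathbf v=\mathbf s+\theta\delta.
$$

Both lie in $X_{p,q}$, and the left side equals

$$
\int_0^1\sum_{i\bmod p}\delta_i\,\big[G(z_i^{\mathbf u},\zeta_i^{\mathbf u})-G(z_i^{\mathbf v},\zeta_i^{\mathbf v})\big]\,d\theta.
$$

Apply (6) to the pair $(\mathbf u,\mathbf v)$. Since $\mathbf u\le\mathbf v$, we have $\nu\ge0$, and so $Y\ge0\ge\tilde Y$. If $\delta_i>0$, then $u_i=v_i$, so $z_i^{\mathbf u}\ge z_i^{\mathbf v}$ and $\zeta_i^{\mathbf u}\le\zeta_i^{\mathbf v}$. By Lemma 1, every term is nonnegative.

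For the second claim, (5) gives a bound $Z$ that depends only on $\tau$, $C$ and the system. We have $\nu\ge1$ on $[t_j,s_j)$. This interval lies in $[u_k-\ell,u_k]$, where $\ell=(k-j)\tau+2C$. So (6) gives

$$
z_k^{\mathbf u}-z_k^{\mathbf v}\ge4bc\,e^{-2b\ell\cosh Z}(s_j-t_j).
$$

Since $\partial_zG$ has a positive minimum on $[-Z,Z]^2$, the term $i=k$ gives the claim. $\square$

**Lemma 3 (norm identity).** *Every minimizer $\mathbf t\in X_{p,q}$ is strictly increasing and satisfies*

$$
\eta(t_{k-1},t_k)=\xi(t_k,t_{k+1})\quad\text{for all }k,\qquad W(\mathbf t)=\sum_{k=0}^{p-1}h(t_k,t_{k+1}).\tag{9}
$$

*Proof.* Suppose that $t_{i-1}<t_i=\dots=t_j<t_{j+1}$ with $i<j$. We may move $t_i$ earlier or $t_j$ later, together with their periodic copies. Minimality and Lemma 1 then give

$$
z_i-\zeta_i\le0\le z_j-\zeta_j.
$$

But $z_j-\zeta_j=z_i-\zeta_i-4c(j-i)$, a contradiction.

So $\mathbf t$ is an interior minimum, and $z_k=\zeta_k$ for all $k$. Let $\xi_k$ be the positive unit vector whose entries have ratio $e^{z_k}$, and write $M_k=M(t_k,t_{k+1})$.

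By the definition of $z$, the vector $M_k\xi_k$ is parallel to $\xi_{k+1}$. By the definition of $\zeta$, the vector $M_k^T\xi_{k+1}$ is parallel to $\xi_k$. Thus $\xi_k$ is a positive eigenvector of $M_k^TM_k$, and so belongs to its largest eigenvalue. It follows that

$$
\xi_k=\xi(t_k,t_{k+1}),\qquad \xi_{k+1}=\eta(t_k,t_{k+1}),\qquad M_k\xi_k=\|M_k\|\,\xi_{k+1}.
$$

Since $\xi_p=\xi_0$, the Perron root of $M_{p-1}\cdots M_0$ is $\prod_k\|M_k\|$. $\square$

By (2) and (9), every minimizer of $W$ also minimizes $\sum_kh(t_k,t_{k+1})$ on $X_{p,q}$.

Now let $\mathbf s\in X_{p,q}$ and $\mathbf t\in X_{p',q'}$, and let $u$ be a date of neither. Their *splice at $u$* follows $\mathbf s$ on $(u,u+q)$, then follows $\mathbf t+q$ on $(u+q,u+q+q')$, and repeats. It belongs to $X_{p+p',q+q'}$. The next lemma rests on the familiar fact that hyperbolic translation lengths are subadditive when the axes meet.

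**Lemma 4 (splicing).** *If $\mathbf s$ and $\mathbf t$ are strictly increasing and $q/p<q'/p'$, then some splice $\mathbf v$ satisfies*

$$
W_{p+p',q+q'}(\mathbf v)\le W_{p,q}(\mathbf s)+W_{p',q'}(\mathbf t).
$$

*Proof.* We first find a time $u$, a date of neither schedule, at which

$$
(z^{\mathbf s}-z^{\mathbf t})(\zeta^{\mathbf s}-\zeta^{\mathbf t})\ge0.\tag{10}
$$

Suppose that there is none. The function $\nu$ runs from $-\infty$ to $+\infty$ in jumps of size at most one. So it vanishes on finitely many, and at least one, of the open intervals between the dates of the two schedules. Choose one point in each, $u_1<\dots<u_l$. At these points $Y\tilde Y<0$.

Since $\nu\le0$ before $u_1$, (6) gives $Y(u_1)\le0$, and hence $Y(u_1)<0$. Since $\nu\ge0$ after $u_l$, it gives $\tilde Y(u_l)\le0$, and hence $Y(u_l)>0$. For some $i$, therefore,

$$
Y(u_i)<0<Y(u_{i+1}),\qquad \tilde Y(u_{i+1})<0<\tilde Y(u_i).
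$$

On $(u_i,u_{i+1})$, either $\nu\le0$ throughout or $\nu\ge0$ throughout. The first case contradicts the first line of (6), and the second case contradicts the second line. This proves (10).

Let $\Psi$ and $\Psi'$ be the monodromy matrices of $\mathbf s$ and $\mathbf t$ starting at $u$. Denote their Perron roots by $r,r'>1$ and their Perron projections by $\Pi,\Pi'$. By (10),

$$
\chi:=1-\operatorname{tr}(\Pi\Pi')=\frac{\det(x^{\mathbf s},x^{\mathbf t})\,\det(w^{\mathbf s},w^{\mathbf t})}{\langle w^{\mathbf s},x^{\mathbf s}\rangle\langle w^{\mathbf t},x^{\mathbf t}\rangle}\ge0.
$$

Expanding $\Psi=r\Pi+r^{-1}(I-\Pi)$, and likewise $\Psi'$, gives

$$
\operatorname{tr}(\Psi'\Psi)=rr'+\frac1{rr'}-\chi\Big(r-\frac1r\Big)\Big(r'-\frac1{r'}\Big).
$$

The matrix $\Psi'\Psi$ is positive and has determinant one, so its spectral radius is at most $rr'$. It is the monodromy matrix of the splice. $\square$

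*Proof of Theorem 1.*

**Step 1: minimizers are ordered.** Two minimizers in $X_{p,q}$ cannot satisfy both $s_j>t_j$ and $s_k<t_k$. By periodicity we could take $j<k$, and Lemma 2 would produce a better schedule. So any two minimizers are ordered termwise, and the order is decided by their sums over one period.

Let $\mathbf t$ be a minimizer with mean period $\tau$. The translate $(t_{k+i}+l)_k$ exceeds $\mathbf t$ on average by $i\tau+l$. Hence

$$
i\tau+l\le i'\tau+l'\quad\Longrightarrow\quad t_i+l\le t_{i'}+l'.
$$

So $\psi(i\tau+l)=t_i+l$ is well defined and nondecreasing. Extend it to a right-continuous step function. This is a calendar, and every schedule $(\psi(\theta+k\tau))_k$ is a translate of $\mathbf t$.

In particular, a minimizer in $X_{np,nq}$ lies in $X_{p,q}$, so $W^*_{np,nq}=nW^*_{p,q}$. Every minimizer also satisfies

$$
|t_k-t_j-(k-j)\tau|\le1\quad\text{for all }j,k.\tag{11}
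$$

We may thus define $L(q/p)=W^*_{p,q}/p$ on the positive rationals. By Lemma 3, $L(\tau)$ equals the integral in (8) for the calendar just constructed.

**Step 2: $L$ is strictly convex.** Let $q/p<q'/p'$, and take minimizers $\mathbf s\in X_{p,q}$ and $\mathbf t\in X_{p',q'}$. Lemma 4 gives

$$
W^*_{p+p',q+q'}\le W^*_{p,q}+W^*_{p',q'}.
$$

Suppose that equality holds. Regard $\mathbf s$ and $\mathbf t$ as elements of $X_{np,nq}$ and $X_{np',nq'}$. The splice given by Lemma 4 is then a minimizer with mean period $(q+q')/(p+p')$. It contains $np$ consecutive dates of $\mathbf s$, which contradicts (11) for large $n$.

So the inequality is strict, and $L$ is strictly convex on the rationals. It is therefore locally Lipschitz, and extends to a strictly convex function on $(0,\infty)$.

**Step 3: $\Lambda\ge L$.** Take any schedule with mean period $\tau$. Let $q_n$ be the integer with $t_n<t_0+q_n\le t_n+1$. Repeating $t_0,\dots,t_n$ every $q_n$ years gives an element of $X_{n+1,q_n}$. Hence

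$$
(n+1)\,L\Big(\frac{q_n}{n+1}\Big)\le\ln\|D\Phi(t_n,t_{n-1})\cdots D\Phi(t_1,t_0)\|+O(1).
$$

Divide by $n$ and let $n\to\infty$.

**Step 4: the bound is attained.** For rational $\tau$, this follows from Step 1. Let $\tau$ be irrational. Take rationals $\tau_n\to\tau$ and their calendars $\psi_n$, normalized by $\psi_n(0)\in[0,1)$. By Helly's theorem, a subsequence converges to a calendar $\psi$ at all continuity points of $\psi$. Dominated convergence gives

$$
\int_0^1h(\psi(\theta),\psi(\theta+\tau))\,d\theta=L(\tau).
$$

The integrand is periodic and Riemann integrable. By Weyl's equidistribution theorem, the averages in (2) converge to $L(\tau)$ along every schedule $(\psi(\theta+k\tau))_k$. These schedules are therefore optimal.

Thus $\Lambda=L$, and the optimal periodic schedules are exactly the minimizers.

Finally, take any calendar $\psi$. For each $\theta$, the quantity (2) along $(\psi(\theta+k\tau))_k$ is at least $\Lambda(\tau)$. Integrating in $\theta$ and applying Fatou's lemma shows that the integral in (8) is at least $\Lambda(\tau)$. $\square$

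**Remark.** Suppose that $A$ is constant. If $\mathbf t$ is a minimizer, so is $(t_{k+1}-\tau)_k$. The two have the same sum over a period, so they coincide by Step 1. Hence $\Lambda(\tau)=\ln r(De^{\tau A})$, the logarithm of the function studied in [16].

Seasons destroy the smoothness of this function. We say that $\Lambda$ has a *corner* at $\tau$ if $\Lambda'_-(\tau)<\Lambda'_+(\tau)$.

**Theorem 2.** *Assume (H1) and (H2). Then:*

1. *Let $\tau$ be rational. If some date is used by no optimal periodic schedule of mean period $\tau$, then $\Lambda$ has a corner at $\tau$.*

2. *For integer $\tau$, the optimal periodic schedules are $t_k=t^*+k\tau$, where $t^*$ is any maximizer of $m$.*

3. *If the system is genuinely seasonal, then $\Lambda$ has a corner at every positive integer and at every sufficiently large rational. Otherwise $\Lambda$ is real analytic.*

4. *Suppose that $m$ attains its maximum at a single date $t^*$ modulo $1$, with $m''(t^*)<0$. Then there is a $\tau_0$ such that the subgradients of $\Lambda$ at irrational points of $(\tau_0,\infty)$ form a set of Hausdorff dimension zero.*

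In item 4, the whole increase of the slope of $\Lambda$ beyond $\tau_0$ takes place in jumps at the rationals. The proof uses the behavior of $h$ for long gaps.

**Lemma 5.** *Let $\lambda=\ln r(\Phi(1,0))>0$. There are a smooth $1$-periodic function $V$ and a smooth function $R$ such that, on every $X_{p,q}$,*

$$
\sum_{k=0}^{p-1}h(t_k,t_{k+1})=\lambda q+\sum_{k=0}^{p-1}\big[V(t_k)+R(t_k,t_{k+1})\big].\tag{12}
$$

*They have the following properties.*

1. *$R(s,t)$ and its derivatives up to order two are $O(e^{-2\lambda(t-s)})$ as $t-s\to\infty$.*

2. *$V$ is minimal exactly where $m$ is maximal, and $\min V=\ln(e^c-2\sinh c\,\max m)$. At such a point, $m''<0$ implies $V''>0$. The function $m$ is constant only if $a$ is constant.*

3. *Every minimizer with large mean period $\tau$ satisfies $V(t_k)\le\min V+O(e^{-2\lambda\tau})$ for all $k$.*

*Proof.* Write the uncontrolled Floquet solutions as $e^{\lambda t}\hat x(t)$ and $e^{-\lambda t}\hat w(t)$, with $\hat w^T\hat x=1$. Then

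$$
\Phi(t,s)=e^{\lambda(t-s)}\big[\hat x(t)\hat w(s)^T+e^{-2\lambda(t-s)}B(t,s)\big],
$$

where $B$ is smooth and periodic in each variable. The norm is smooth near any matrix of rank one. Hence

$$
h(s,t)=\lambda(t-s)+\ln|D^{1/2}\hat x(t)|+\ln|D^{1/2}\hat w(s)|+R(s,t),
$$

with $R$ as in item 1. This gives (12) with $V=\ln\big(|D^{1/2}\hat x|\,|D^{1/2}\hat w|\big)$.

We have $m'=b(\hat w_1\hat x_2-\hat w_2\hat x_1)$ and $\hat w^TD\hat x=e^c-2m\sinh c>0$. Lagrange's identity gives

$$
e^{2V}=(e^c-2m\sinh c)^2+(m'/b)^2,
$$

which proves the claims about $V$ in item 2. If $m$ is constant, then $\hat w$ is parallel to $\hat x$ and $m=\hat x_1^2/|\hat x|^2$. The uncontrolled profile $z$ is then constant, and by (4) so is $a$.

For item 3, all gaps are at least $\tau-1$ by (11). Move $t_k$ and its periodic copies to a nearest minimum of $V$. This changes the $R$ terms in (12) by $O(e^{-2\lambda\tau})$, and it cannot lower the total. $\square$

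*Proof of Theorem 2.*

**Item 1.** Write $\tau=q/p$. By compactness, there are an open interval $J$ and an $\varepsilon_0>0$ such that every schedule in $X_{p,q}$ with a date in $J+\mathbb Z$ has $W\ge W^*_{p,q}+\varepsilon_0$.

For $n\ge4$, use Lemma 4 to splice minimizers from $X_{np,nq-3}$ and $X_{np,nq+3}$. We obtain $\mathbf v\in X_{2np,2nq}$ with

$$
W(\mathbf v)\le np\Big[\Lambda\Big(\tau-\frac3{np}\Big)+\Lambda\Big(\tau+\frac3{np}\Big)\Big].\tag{13}
$$

Translate $\mathbf v$ so that $v_0\in[0,1)$ and $v_0,\dots,v_{np-1}$ come from the first minimizer. By (11), $|v_k-k\tau|\le C$ with $C$ independent of $n$.

Let $\mathbf v^j$ be the translate $v^j_k=v_{k+jp}-jq$. It obeys the same bound, and $\mathbf v^{j+2n}=\mathbf v^j$. We claim that $W(\mathbf v)-2nW^*_{p,q}$ has a positive lower bound independent of $n$.

- *Suppose that $\mathbf v$ has a date in $J+\mathbb Z$.* Sort $\mathbf v^0,\dots,\mathbf v^{2n-1}$ termwise, by repeatedly replacing pairs with their minimum and maximum. By Lemma 2, this does not increase the sum of the values of $W$. The sorted schedules $\hat{\mathbf v}^j$ lie in $X_{p,q}$, because $v^j_{k+p}=v^{j+1}_k+q$. One of them has a date in $J+\mathbb Z$. Thus
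$$
W(\mathbf v)\ge\sum_jW_{p,q}(\hat{\mathbf v}^j)\ge2nW^*_{p,q}+\varepsilon_0.
$$

- *Suppose that $\mathbf v$ avoids $J+\mathbb Z$.* The sequence $j\mapsto v^j_0$ is periodic, and (11) gives $v_0^{n-1}\le v_0^0-1$. So it jumps across some interval $J+l$ in both directions, say downward from $i$ to $i+1$ and upward from $j$ to $j+1$. Then
$$
v^i_0-v^j_0\ge|J|,\qquad v^j_p-v^i_p\ge|J|.
$$
Lemma 2, applied to $\mathbf v^i$ and $\mathbf v^j$, gives $W(\mathbf v)\ge2nW^*_{p,q}+\varepsilon|J|^2/2$ with $\varepsilon$ independent of $n$.

This proves the claim. Subtract $2np\Lambda(\tau)=2nW^*_{p,q}$ from (13) and let $n\to\infty$. We obtain $3(\Lambda'_+(\tau)-\Lambda'_-(\tau))>0$.

**Item 2.** By Theorem 1, it suffices to minimize over $X_{1,\tau}$. The matrix $D\Phi(t+\tau,t)$ has determinant one and trace

$$
2\sinh(\lambda\tau)\,\big(e^c-2m(t)\sinh c\big)+e^{-\lambda\tau}\operatorname{tr}D.
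$$

So its spectral radius is least exactly where $m$ is greatest.

**Item 3.** If $a$ is not constant, then neither $m$ nor $V$ is constant. The hypothesis of item 1 then holds at the integers by item 2, and at large rationals by Lemma 5(3). If $a$ is constant, the Remark gives $\Lambda(\tau)=\ln r(De^{\tau A})$, which is analytic.

**Item 4.** Choose $\delta\in(0,1/4)$ and $v>0$ such that $V''\ge v$ on $[t^*-\delta,t^*+\delta]$. By Lemma 5, we can choose an integer $\tau_0$ with two properties:

- every minimizer with mean period above $\tau_0$ has $|t_k-t^*-n_k|\le\delta$ for some integers $n_k$;
- all second derivatives of $R$ are at most $v/8$ in modulus when $t-s\ge\tau_0-1$.

By (12), such a minimizer satisfies

$$
V'(t_k)+\partial_2R(t_{k-1},t_k)+\partial_1R(t_k,t_{k+1})=0.
$$

Suppose that two of them, possibly with different mean periods, have the same $n_k$ for $|k|\le n$. Let $\Delta_k$ be the difference of their dates. Subtracting their equations gives

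$$
|\Delta_k|\le\tfrac16\big(|\Delta_{k-1}|+|\Delta_{k+1}|\big)\qquad(|k|<n).
$$

So $\Delta_0$ and $\Delta_1$ are $O(3^{-n})$. Since $h$ has a bounded gradient, there is a function $H_n$ on words such that every such minimizer satisfies

$$
h(t_0,t_1)=H_n\big((n_k)_{|k|\le n}\big)+O(3^{-n}).
$$

Let $\psi$ be the calendar of such a minimizer. The integer nearest to $\psi(\theta)-t^*$ is itself an integer-valued calendar. After a shift of $\theta$, it therefore equals $\lfloor\theta\rfloor$. For rational $\tau>\tau_0$, we obtain

$$
\Lambda(\tau)=\int_0^1H_n\big((\lfloor\theta+k\tau\rfloor)_{|k|\le n}\big)\,d\theta+O(3^{-n}).
$$

Call $I\subset[\tau_0,\infty)$ an *$n$-interval* if its endpoints are consecutive among the rationals with denominator at most $2n$. Its length is at least $(2n)^{-2}$. As $\tau$ moves in the interior of $I$, the points $-k\tau$ modulo $1$, $|k|\le n$, move affinely and do not collide. So the integral is affine in $\tau$. By continuity, $\Lambda$ is within $O(3^{-n})$ of an affine function on $I$.

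For $j\ge n$, let $I_j$ be the $j$-interval with the same left endpoint as $I$. The chord slopes of $\Lambda$ over $I_j$ and $I_{j+1}$ differ by $O(j^23^{-j})$. They converge to $\Lambda'_+$ at that endpoint. Summing over $j$ shows that this derivative is within $O(n^23^{-n})$ of the chord slope over $I$. The same holds for $\Lambda'_-$ at the right endpoint.

Thus the subgradients of $\Lambda$ in the interior of $I$ lie in an interval of length $O(n^23^{-n})$. A unit interval contains $O(n^2)$ $n$-intervals, and their interiors cover its irrational points. Since $n^2(n^23^{-n})^s\to0$ for every $s>0$, the Hausdorff dimension is zero. $\square$

Frequent control behaves in the opposite way, however strong the seasons are.

**Theorem 3.** *Assume (H1) and (H2). Then:*

1. *As $\tau\to0$ through the rationals, every optimal periodic schedule satisfies, uniformly in $k$,*
$$
\int_{t_k}^{t_{k+1}}\sqrt{A_{12}A_{21}}\,dt=\tau\int_0^1\sqrt{A_{12}A_{21}}\,dt+O(\tau^2).
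$$

2. *There is a Borel set $K$ of positive irrationals with $|K\cap(0,\epsilon)|/\epsilon\to1$ as $\epsilon\to0$ that has the following properties. For each $\tau\in K$, the calendar in Theorem 1(1) can be chosen to be a $C^1$ diffeomorphism. Moreover, $\Lambda''>0$ almost everywhere on $K$.*

*Proof.*

**Step 1: the next date as a map.** Let $\hat\xi(s,u)$ and $\hat\eta(s,u)$ be the ratios of first to second entry in $\xi(s,s+u)$ and $\eta(s,s+u)$. We have

$$
\Phi(s+u,s)=I+uA(s)+\tfrac12u^2\big(A(s)^2+\dot A(s)\big)+O(u^3).
$$

So $M(s,s+u)$ is symmetric up to $O(u^3)$, and perturbation from $M(s,s)=D$ gives

$$
\hat\xi(s,u)=\frac{bu}{2\sinh c}+O(u^2),\qquad \hat\eta(s,u)=\hat\xi(s,u)+O(u^3).
$$

In particular $\partial_s\hat\xi=O(u^2)$, so $\hat\xi(s+u,u)=\hat\eta(s,u)+O(u^3)$. By the implicit function theorem, the equation $\hat\xi(s+u,u')=\hat\eta(s,u)$ has a unique small solution $u'$ for small $u$. This defines

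$$
F(s,u)=(s+u,u')=\big(s+u,\;u+u^3f(s,u)\big),\tag{14}
$$

where $f$ is smooth and periodic in $s$.

Put $P(s,u)=-\partial_1h(s,s+u)$. By (7),

$$
P\circ F=\partial_2h(s,s+u),\qquad \partial_uP(s,0)=b^2\coth c>0.\tag{15}
$$

So $F^*(P\,ds)-P\,ds=d\,[h(s,s+u)]$ is exact on the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$. Also, $\partial_1\partial_2h$ is bounded above by a negative constant on a strip $\Sigma=\{0\le t-s\le\bar u\}$.

**Step 2: item 1.** Let $\mathbf t$ be a minimizer with small mean period $\tau$. Put $u_k=t_{k+1}-t_k$ and $n=\lfloor1/\tau\rfloor$. Because $\mathbf t$ comes from a calendar,

$$
t_{k+n}\le t_k+1\le t_{k+n+1}.\tag{16}
$$

In particular $u_k\le1$. The function $\hat\xi$ is continuous, periodic in $s$, and positive for $0<u\le1$. Hence (9) shows that if $u_k$ is small enough, then $u_{k+1}$ is small too and $(t_{k+1},u_{k+1})=F(t_k,u_k)$.

Fix $k$. By (16), some $j\in[k-n,k-1]$ has $u_j\le1/n$. By (14) and induction, the next $2n$ gaps are at most $2/n$ and equal $u_j+O(n^{-2})$. They include $u_k,\dots,u_{k+n}$. Now (16) gives $u_j=1/n+O(n^{-2})$. Thus $u_k=\tau+O(\tau^2)$, which is item 1 in normal form.

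**Step 3: item 2.** Proposition 1 in the Appendix gives a set $K$ of the required density. For each $\tau\in K$, it gives a $C^1$ calendar $\psi$ with $\psi'>0$ such that the sequences $\psi(\theta+k\tau)$ are the dates of orbits of $F$. We keep only those $\tau$ so small that consecutive dates of these orbits, and of all minimizers with mean period near $\tau$, lie in $\Sigma$.

Put $\varphi(s)=\psi(\psi^{-1}(s)+\tau)$. By (15), there is a function $U$ with periodic derivative

$$
U'(t)=\partial_2h(\varphi^{-1}(t),t)=-\partial_1h(t,\varphi(t)).
$$

Let $\sigma=U(1)-U(0)$ and $E(s,t)=h(s,t)-U(t)+U(s)$. Both partial derivatives of $E$ vanish on the graph of $\varphi$, so $E$ has a constant value $E_0$ there. For $(s,t)\in\Sigma$,

$$
E(s,t)-E_0=-\int_{\varphi(s)}^t\int_s^{\varphi^{-1}(v)}\partial_1\partial_2h(u,v)\,du\,dv\ \ge\ \varepsilon\,\big(\psi^{-1}(t)-\psi^{-1}(s)-\tau\big)^2
$$

for some $\varepsilon>0$, because $\psi'$ has a positive minimum.

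Average this inequality along a minimizer with mean period $\tau'$ near $\tau$. Lemma 3 and Jensen's inequality give

$$
\Lambda(\tau')\ge E_0+\sigma\tau'+\varepsilon(\tau'-\tau)^2.\tag{17}
$$

By continuity, this holds for all real $\tau'$ near $\tau$.

The integral in (8) for $\psi$ equals $E_0+\sigma\tau$. So $\psi$ is minimizing, and its schedules are optimal by Weyl's theorem. Also, (17) is an equality at $\tau'=\tau$. Hence $\Lambda''(\tau)\ge2\varepsilon$ whenever $\Lambda$ is twice differentiable at $\tau$, as a convex function is almost everywhere. $\square$

## 4 Implications

We return to the original variables. Put

$$
\lambda_0=\ln r(\Phi(1,0)),\qquad \kappa_0=-\ln d_2,\qquad \kappa_\infty=-\ln\big(d_2-(d_2-d_1)\max m\big).
$$

**Lemma 6.** *Assume (H1) and (H2). Then*

$$
\Lambda(\tau)=-\kappa_0+\tau\int_0^1A_{22}\,dt+O(\tau^2)\quad(\tau\to0),\qquad \Lambda(\tau)=\lambda_0\tau-\kappa_\infty+o(1)\quad(\tau\to\infty).
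$$

*Proof.* In normal form, (7) gives $h(s,t)=c-\int_s^ta+O((t-s)^2)$. Sum this along a minimizer, using Lemma 3 and Theorem 3(1). The result is $\Lambda(\tau)=c-\tau\int_0^1a+O(\tau^2)$ for rational $\tau$. For large rational $\tau$, Lemma 5 gives $\Lambda(\tau)=\lambda\tau+\min V+o(1)$. Extend both estimates by continuity and undo the normalization. $\square$

The threshold theorem of [16] now extends, for two classes, to seasonal environments and arbitrary schedules.

**Corollary 1.** *Assume (H1) and (H2), and that*

1. *$d_2\le1$, and*
2. *$\lambda_0>0$ and $\int_0^1A_{22}\,dt<0$.*

*Then $\Lambda$ has a unique positive zero $\tau_s$ and a unique minimizer $\tau_m\in(0,\tau_s)$. For $\tau<\tau_s$, the optimal schedules constructed in Theorem 1 drive every solution to zero. For $\tau>\tau_s$, every positive solution is unbounded under every schedule of mean period $\tau$.*

*Proof.* By Lemma 6, $\Lambda$ starts at $\ln d_2\le0$, initially decreases, and tends to $+\infty$. Strict convexity gives $\tau_s$ and $\tau_m$. The schedules constructed in Theorem 1 have bounded gaps, and their averages (2) converge to $\Lambda(\tau)$. This proves decay when $\Lambda(\tau)<0$. The last claim follows from $|Bx|\ge\|B\|\min_ix_i$, valid for nonnegative matrices $B$ and positive vectors $x$. $\square$

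Now suppose that each intervention has a price $\kappa$, measured in units of log population size. The *cost* of a schedule with mean period $\tau$ is its yearly growth rate plus its yearly expense, that is, $(\text{growth rate}+\kappa)/\tau$. We minimize it over all schedules that have a mean period.

**Corollary 2.** *Assume (H1) and (H2). For each $\kappa\in(\kappa_0,\kappa_\infty)$, the cost is minimized at a unique mean period $\tau(\kappa)$. This function is continuous, nondecreasing and onto $(0,\infty)$. Furthermore:*

1. *If the system is genuinely seasonal, then $\tau(\kappa)$ takes every positive integer value, and every large rational value, on an interval of positive length.*

2. *Under the hypothesis of Theorem 2(4), a periodic schedule minimizes the cost for all $\kappa$ near $\kappa_\infty$ outside a set of Hausdorff dimension zero.*

3. *Every interval $(\kappa_0,\kappa_0+\epsilon)$ contains a set of prices of positive measure for which no periodic schedule minimizes the cost.*

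*Proof.* By Lemma 6, $(\Lambda(\tau)+\kappa)/\tau$ tends to $+\infty$ as $\tau\to0$, and to $\lambda_0$ from below as $\tau\to\infty$. So it attains its minimum. A point $\tau$ is a minimizer exactly when

$$
\kappa=\tau\sigma-\Lambda(\tau)\quad\text{for some subgradient }\sigma\text{ of }\Lambda\text{ at }\tau.
$$

By strict convexity, these sets of prices are disjoint and increase with $\tau$. By Lemma 6, they lie in $(\kappa_0,\kappa_\infty)$. So $\tau(\kappa)$ is well defined, monotone and onto, and hence continuous.

The map $\sigma\mapsto\kappa$ is the Legendre transform of $\Lambda$. Its derivative is $\tau$, so it is locally bi-Lipschitz. Items 1 and 2 now follow from Theorem 2. By Theorem 3(2), the subgradients at points of $K\cap(0,\epsilon)$ form a set of positive measure for every $\epsilon>0$. Periodic schedules have rational mean periods, so item 3 follows. $\square$

Item 1 shows that a rule such as "once a year" is exactly optimal over a whole range of prices. In a constant environment, each period is optimal at only one price.

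## 5 Examples

### 5.1 Helminths with seasonal larval mortality

In the helminth model of [16], $x_1$ counts adult worms in hosts and $x_2$ counts larvae in the environment. We let the larval death rate vary with the season:

$$
A(t)=\begin{pmatrix}-\mu_1&\beta\\ f&-(\mu_2(t)+\beta)\end{pmatrix},\qquad D=\begin{pmatrix}d&0\\0&1\end{pmatrix}.
$$

Here $\beta>0$ is the total uptake rate, $f>0$ is the fecundity, and $d\in(0,1)$ is the fraction of adults that survive treatment. Assume that $\mu_2$ is smooth, positive, $1$-periodic, even, nonconstant, and nonincreasing on $[0,\frac12]$. Larval mortality thus peaks at $t=0$, and its amplitude is arbitrary.

**Claim.** *The exposed share has a unique maximum modulo $1$, at $t=0$, and $m''(0)<0$.*

*Proof.* Here $b=\sqrt{f\beta}$ and $a=(\mu_2+\beta-\mu_1)/2$. The uncontrolled profiles satisfy $\zeta(t)=z(-t)$. So $S=z+\zeta$ is even, and $y=z-\zeta$ vanishes at $0$ and $\frac12$. From (4),

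$$
\dot S=-4b\cosh\tfrac S2\,\sinh\tfrac y2,\qquad \dot y=4a-4b\sinh\tfrac S2\,\cosh\tfrac y2.
$$

Differentiating the second equation gives

$$
\ddot y+2b\sinh\tfrac S2\,\sinh\tfrac y2\;\dot y-4b^2\cosh^2\tfrac S2\,\sinh y=4\dot a.
$$

On $[0,\frac12]$, the right side is nonpositive and not identically zero. The strong maximum principle and Hopf's lemma give $y>0$ on $(0,\frac12)$ and $\dot y(0)>0$. Hence $S$ is strictly decreasing on $[0,\frac12]$ and $\ddot S(0)<0$. Since $m=1/(1+e^{-S})$, the claim follows. $\square$

All parts of Corollary 2 therefore apply. With one treatment every $q$ years on average, no schedule improves on treating every $q$th year at the peak of larval mortality. This holds whatever the efficacy of the drug.

By Theorem 3(1), frequent treatments should be evenly spaced to first order. If the uptake rate is seasonal as well, their local frequency should instead be proportional to $\sqrt{\beta(t)}$.

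### 5.2 Three classes

Theorem 1(2) fails for three classes, even when every $A(t)$ is cooperative, tridiagonal and diagonally symmetrizable.

Let $\phi_1,\dots,\phi_4$ be smooth, nonnegative, nonzero $1$-periodic functions, with $\phi_i$ supported in the $i$th quarter of the year. Individuals make the transitions $1\to2$, $2\to1$, $3\to2$ and $2\to3$ at the rates $n\phi_i+1/n$, for $i=1,2,3,4$ respectively. There are no births or natural deaths. Let $D=\operatorname{diag}(1,d,1)$ with $0<d<1$.

The terms $1/n$ change the transition matrices by $O(1/n)$ over bounded times. As $n\to\infty$, each quarter therefore carries out its transfer completely.

- *Treat once a year, at a fixed date.* If the date is in $[0,\frac12]$, an individual that starts in class 3 escapes treatment and ends the year in class 3, with probability tending to one. If the date is in $[\frac12,1]$, the same holds for class 1. So the growth rate tends to $0$, uniformly in the date.

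- *Treat at $\frac14$ and $\frac74$, and repeat every two years.* In the limit, every individual is treated exactly once per cycle. All column sums of the monodromy matrix tend to $d$, so the growth rate tends to $\frac12\ln d<0$.

For large $n$, the second schedule beats every annual schedule with the same mean period.

## 6 Discussion

For two cooperative classes, the convexity found in [16] survives smooth seasonal forcing of any strength, provided that the dates are chosen optimally. Smoothness in the mean period survives only when the seasons can be removed by a change of variables. The two extremes of frequency are governed by different quantities. Infrequent interventions should fall near the maximum of the exposed share. Frequent interventions should be spread over the year with density proportional to $\sqrt{A_{12}A_{21}}$.

Several questions remain open. We have not located the transition between the regimes of Theorems 2 and 3. We do not know whether every genuinely seasonal system has corners that accumulate at $\tau=0$, a question that resembles the Birkhoff conjecture for billiards. Section 5.2 shows that larger systems need further hypotheses, and it would be useful to identify life cycles for which Lemma 2 still holds. Finally, our results concern linear dynamics. They do not cover models with a mating threshold, where a finite burst of treatments may be enough for elimination.

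## Appendix

We use Moser's twist theorem in the following form.

**Theorem 4** (Moser [14]). *For each $\epsilon>0$ there are an integer $l$ and a $\delta>0$ with the following property. Let $H$ be a smooth embedding of $(\mathbb R/\mathbb Z)\times[\frac12,3]$ into the cylinder. Assume that*

1. *$H$ is $\delta$-close in $C^l$ to $(s,y)\mapsto(s+y,y)$, and*
2. *every continuous graph over $\mathbb R/\mathbb Z$ in its domain meets its image.*

*Let $\omega\in[1,2]$ satisfy $|k\omega-j|\ge\epsilon k^{-3/2}$ for all integers $k\ge1$ and $j$. Then $H$ has an invariant $C^1$ curve $\theta\mapsto(\psi(\theta),y(\theta))$ on which it acts as $\theta\mapsto\theta+\omega$. Here $y$ is periodic and $\psi$ is a calendar with $\psi'>0$.*

The next statement is a version of Lazutkin's theorem [10]. We include its derivation for completeness.

**Proposition 1.** *For the map $F$ in (14), there is a Borel set $K$ of positive irrationals, of density one at $0$, with the following property. For each $\tau\in K$, the map $F$ has an invariant curve $\theta\mapsto(\psi(\theta),u(\theta))$ with $0<u\le3\tau$, on which it acts as $\theta\mapsto\theta+\tau$. Here $\psi$ is a $C^1$ calendar with $\psi'>0$.*

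*Proof.* Near $u=0$, a simple loop around the cylinder and its image under an iterate of $F$ cannot be disjoint. Otherwise they would bound a region of positive area for $dP\wedge ds$, contrary to the exactness that follows from (15).

In the coordinate $y=nu$, the map is

$$
(s,y)\mapsto(s,y)+n^{-1}(y,0)+O(n^{-2})
$$

in every $C^l$ norm on bounded ranges of $y$. The discrete Gronwall inequality, applied to the iterates and their derivatives, shows that $F^n$ converges to $(s,y)\mapsto(s+y,y)$ in $C^l$. So Theorem 4 applies to $F^n$ for all $n\ge n_0(\epsilon)$.

Let $\Gamma$ be one of the resulting curves. The set $\Gamma\cap F(\Gamma)$ is nonempty, closed and invariant under $F^n$. Since $F^n$ acts on $\Gamma$ as an irrational rotation, this set is all of $\Gamma$. Hence $F(\Gamma)=\Gamma$.

On $\Gamma$, the map $F$ commutes with an irrational rotation, so it is itself a rotation $\theta\mapsto\theta+\tau$. On lifts, $n\tau=\omega$. Also $0<u\le3/n\le3\tau$.

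Let $K$ consist of all these numbers $\omega/n$, for $\epsilon=1,\frac12,\frac13,\dots$. The excluded values of $\omega$ in $[1,2]$ have measure $O(\epsilon)$. So the relative measure of $K$ in $[1/n,2/n]$ tends to one as $n\to\infty$. Taking $n=2^j$ gives density one at $0$. $\square$
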